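# Optimal allocation of experts to questions in non-parametric crowdsourcing problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe noisy entries of an $n\times n$ matrix $M$ that holds the success probabilities of experts on questions and is bi-isotonic up to unknown permutations. Graf, Carpentier and Verzelen, motivated by the allocation of work, showed that the level sets of $M$ can be estimated at the minimax rate in polynomial time. We study the allocation itself, when each expert and each question can be used at most $w$ times. Take $w=1$ and about one observation per entry. If the goal is to maximize the number of correct answers, the minimax regret is $n^{2/3}$, up to logarithms, and we attain it in polynomial time. If the goal is to place as many pairs as possible in a level set, the minimax loss is $n^{2/5+o(1)}$, whereas the best polynomial-time exponent is $1/2$ under the planted clique conjecture. This gap already appears for two-valued matrices, and it persists for every workload $w\le n^{1-\epsilon}$. Allocation thus reverses the picture for estimation, where level sets are easy and the full matrix is conjectured to be hard.

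## 1 Introduction

Crowdsourcing platforms and tournaments both produce noisy and incomplete evaluations of a population. In crowdsourcing, $M_{ij}$ is the probability that expert $i$ gives the right answer to question $j$. In a match between two teams, it is the probability that player $i$ of one team beats player $j$ of the other. A standard non-parametric assumption is that experts can be ordered by ability and questions by difficulty. The matrix $M$ is then bi-isotonic up to unknown permutations of its rows and columns [2, 3].

Most of the literature estimates $M$ in squared Frobenius norm. For an $n\times n$ matrix with about one observation per entry, the minimax risk is $n$, up to logarithms [2, 3]. The best known polynomial-time risk is $n^{7/6}$ [4, 6], and a computational gap is conjectured; see the survey [7]. Graf, Carpentier and Verzelen [1] considered instead the problem of separating the entries above $p+h$ from those below $p-h$. They gave a polynomial-time procedure that misclassifies about $n/h^2$ entries, which is optimal. Their main motivation is the assignment of workers to tasks.

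### 1.1 Allocating experts to questions

An assignment has to respect workloads, since the best expert cannot answer every question. We call *allocation* a set of pairs (expert, question) in which each expert and each question appears at most $w$ times. For $w=1$, this is a matching. There are two natural objectives. One may maximize the expected number of correct answers. One may also, in the spirit of [1], form as many pairs as possible in which the expert meets a quality threshold $p$.

An optimal estimator can lead to a useless allocation. The matrices $M_{ij}=\mathbf 1\{i+j\le n\}$ and $\hat M_{ij}=\mathbf 1\{i+j\le n+1\}$ differ in only $n$ entries. Yet the unique best matching for $\hat M$ has value $0$ under $M$, while the optimum is $n-1$. Workloads push the allocation to the boundary of the level set, which is where the estimator errs. This leads to two questions.

(a) What is the minimax loss of an allocation, for each objective?

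(b) Can it be attained in polynomial time?

### 1.2 Our contribution

The table gives our answers for $w=1$, one observation per entry on average and $h\asymp1/\log n$, up to logarithmic factors. Section 3 treats general workloads, tolerances and sparse sampling.

| Problem | Minimax | Polynomial time |
|---|---|---|
| Estimating $M$ [2, 3, 6] | $n$ | $n^{7/6}$ (best known) |
| Estimating a level set [1] | $n$ | $n$ |
| **Maximizing the correct answers** | $n^{2/3}$ | $n^{2/3}$ |
| **Allocating inside a level set** | $n^{2/5}$ | $n^{1/2}$ (optimal exponent under planted clique) |

The first objective depends on all the levels of $M$, but it escapes the conjectured barrier for estimating $M$. By comparison, a regularized plug-in of the best known efficient estimator only guarantees a regret of $n^{13/18}$ (Section 5.1).

For the second objective, we find the minimax rate for every workload. At $w=n$ it is the rate of [1], and there is no computational gap. For every $w\le n^{1-\epsilon}$ there is a polynomial gap under the planted clique conjecture, even for matrices with two values. In contrast, [1] shows that such matrices cannot produce a gap in estimation.

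The learning of matchings has been studied with observed covariates [8] and with low-rank rewards [9, 10]. To our knowledge, it has not been studied in permutation-based models.

### 1.3 Organization and notation

Section 2 defines the losses and Section 3 states the results. Section 4 describes the algorithms, and Section 5 compares them with earlier work and lists what remains open. The proofs are in the appendix.

We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min(x,y)$ and $x\vee y=\max(x,y)$. For a matrix $Y$ and a set $T$ of entries, $Y(T)$ is the sum of $Y$ over $T$ and $\bar Y(T)$ is its average. We abbreviate $Y(A\times B)$ to $Y(A,B)$. An $x\times y$ *rectangle* is a set $A\times B$ with $|A|=x$ and $|B|=y$. The constants $c,C$, and those hidden in $\lesssim$, are positive and universal.

## 2 Preliminaries

### 2.1 Problem formulation

Let $n\ge3$. The class $\mathbb C_{\rm Biso}$ consists of the matrices in $[0,1]^{n\times n}$ whose rows and columns can be permuted so as to be all non-increasing. We use the Poisson observation model of [1, 3]. Given a sampling effort $\lambda\in(0,1]$, we draw a $\mathrm{Poi}(\lambda n^2)$ number of independent uniform entries. For each draw $(i,j)$, we observe $M_{ij}$ plus an independent, centered, $1$-subGaussian noise whose law may depend on $(i,j)$. This covers Bernoulli observations.

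For $w\in[n]$, let $\mathcal X_w$ be the collection of sets $X\subset[n]^2$ with at most $w$ elements in each row and each column. A procedure, possibly randomized, returns some $\hat X\in\mathcal X_w$. Our first loss is the *regret*
$$\mathrm{Reg}(X)=\max_{X'\in\mathcal X_w}M(X')-M(X).$$

For the second loss, fix a threshold $p\in[0,1]$ and a tolerance $h\in(0,1]$, and set
$$H=\{(i,j):M_{ij}\ge p+h\},\qquad L=\{(i,j):M_{ij}\le p-h\},\qquad \tau=\frac1{\lambda h^2}.$$
Let $\nu_w(F)$ be the largest size of an allocation contained in $F$. The *level set allocation loss* is
$$\mathcal A(X)=\big(\nu_w(H)-|X|\big)_++|X\cap L|.$$
It adds the shortfall in the number of pairs to the number of unqualified pairs. For $w=n$, it is at most the classification loss $|H\setminus X|+|X\cap L|$ of [1]. The two then agree within a factor $2$ if no entry lies in $(p-h,p+h)$.

### 2.2 Staircases and randomized allocations

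A *staircase* is a set $F\subset[n]^2$ whose indicator belongs to $\mathbb C_{\rm Biso}$. For example, $H$ is a staircase. Equivalently, one can give distinct positions $e_i,q_j\in[2n]$ to the experts and questions so that $F=\{(i,j):e_i<q_j\}$.

For $F\subset[n]^2$ and $\theta\in(0,1]$, let $\nu_{w,\theta}(F)$ be the largest total mass of a matrix in $[0,\theta]^{n\times n}$ that is supported on $F$ and has row and column sums at most $w$. Rescale a maximizer to total mass $\lfloor\nu_{w,\theta}(F)\rfloor$. By integrality of flow polytopes [15], it can be written in polynomial time as a convex combination of allocations of exactly this size. The routine $\mathtt{Spread}(F,\theta)$ draws $X$ from this combination. Thus
$$X\subset F,\qquad |X|=\lfloor\nu_{w,\theta}(F)\rfloor,\qquad \mathbb P\big((i,j)\in X\big)\le\theta\ \text{ for all }(i,j).\tag{1}$$
Integrality also gives $\nu_{w,1}=\nu_w$. The next lemma bounds the cost of eroding a staircase and of spreading the allocation.

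**Lemma 2.1.** *Let $F,F'$ be staircases, and let $r\ge0$ and $m\ge1$ be integers. Suppose that $F'$ contains an $(x-r)\times(y-r)$ rectangle whenever $F$ contains an $x\times y$ rectangle with $x,y>r$. Then, for $\theta=1\wedge(w/m)$,*
$$\nu_{w,\theta}(F')\ge\nu_w(F)-2w(r+m).$$

## 3 Main results

The rates for the loss $\mathcal A$ are
$$\psi^*=\big(w\,n^{2/5}\tau^{3/5}\big)\wedge\big(w^{1/3}n^{2/3}\tau\big),\qquad \psi^{\rm poly}=\big(w\sqrt{n\tau}\big)\wedge(n\tau).$$

### 3.1 Minimax lower bounds

**Theorem 3.1.** *There exist $c,C>0$ such that the following holds for Bernoulli observations.*

*(i) If $\lambda\ge C/n$ and $w\le n^{2/3}\lambda^{-1/3}$, then*
$$\inf_{\hat X}\sup_{M\in\mathbb C_{\rm Biso}}\mathbb E[\mathrm{Reg}(\hat X)]\ge c\,w\,n^{2/3}\lambda^{-1/3}.$$

*(ii) If $p\in[1/4,3/4]$, $h\le1/8$ and $C\le\tau\le n$, then, for every $w\in[n]$,*
$$\inf_{\hat X}\sup_{M\in\mathbb C_{\rm Biso}}\mathbb E[\mathcal A(\hat X)]\ge c\,\exp\Big(-\frac{Ch\log n}{\log\log n}\Big)\,\psi^*.$$

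The exponential factor is always $n^{-o(1)}$. It is of constant order when $h\le1/\log n$.

### 3.2 Optimal allocations

The procedures $\mathtt{Pool}$ and $\mathtt{Trim}$ are defined in Section 4.

**Theorem 3.2.** *The procedure $\mathtt{Pool}$ runs in polynomial time. For every $w\in[n]$ and $M\in\mathbb C_{\rm Biso}$, its output satisfies*
$$\mathbb E[\mathrm{Reg}(\hat X)]\le C\,w\,n^{2/3}\lambda^{-1/3}\log^2n.$$

**Theorem 3.3.** *Let $\tau\le n$. For every $w\in[n]$ and $M\in\mathbb C_{\rm Biso}$, the output of $\mathtt{Trim}$ satisfies*
$$\mathbb E[\mathcal A(\hat X)]\le C\,\psi^*\log^2n.$$

These bounds match Theorem 3.1 up to the displayed subpolynomial factors. However, $\mathtt{Trim}$ uses an exhaustive search.

### 3.3 A computational barrier for level set allocation

Spreading the allocation over the estimated level set of [1] gives an efficient alternative.

**Proposition 3.4.** *There is a polynomial-time procedure such that $\mathbb E[\mathcal A(\hat X)]\le C\psi^{\rm poly}\log^{7/2}n$ for every $w\in[n]$ and $M\in\mathbb C_{\rm Biso}$.*

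We use the *planted clique conjecture* in the following form (compare [12]). Fix $\gamma\in(0,1/2)$. Consider testing $G(N,1/2)$ against the same graph with a clique planted on $\lceil N^\gamma\rceil$ random vertices. For every randomized polynomial-time test, the sum of the two error probabilities has limit inferior at least $1/2$.

**Theorem 3.5.** *Assume the planted clique conjecture. Take Bernoulli observations with $\lambda=1$, $p=1/2$ and $h=1/(8\lceil\log n\rceil)$. Fix $\epsilon>0$ and a polynomial-time computable sequence $w=w_n\in[n]$. Every randomized polynomial-time procedure satisfies, for all large $n$,*
$$\sup_{M\in\mathbb C_{\rm Biso}}\mathbb E[\mathcal A(\hat X)]\ge n^{-\epsilon}\big((w\sqrt n)\wedge n\big).$$
*The supremum can be restricted to matrices with values in $\{p-h,p+h\}$.*

In this setting, with $w\asymp n^a$, the minimax exponent is $(a+\frac25)\wedge\frac{a+2}3$ and the polynomial-time exponent is $(a+\frac12)\wedge1$. They coincide only at $a=1$.

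## 4 Description of the allocation algorithms

### 4.1 Intuition behind the rates

Suppose that every question is handed to experts who are $m$ ranks better than planned. This sacrifices at most $wm$ pairs and can only improve the others. A safety margin of $m$ ranks therefore costs $wm$.

Now take a staircase with steps of size $m\times m$. An allocation that does not pay for this margin must place about $n(w\wedge m)$ pairs in the blocks along the boundary. In each such block, a rectangle with about $\tau$ rows and $\sqrt{m\tau}$ columns can be lowered by $2h$ without being located. It covers a fraction $(\tau/m)^{3/2}$ of the block. Balancing
$$wm\qquad\text{against}\qquad n(w\wedge m)(\tau/m)^{3/2}$$
gives $\psi^*$. For the regret, a lowered entry costs only $2h$. The worst case is then $m\asymp\tau$ and $h\asymp(\lambda n)^{-1/3}$.

An efficient algorithm can also miss a square of side $\sqrt{n\tau}$. This costs $\sqrt{n\tau}$ pairs of a matching, which exceeds $\psi^*$. Its effect on the regret is only $h\sqrt{n\tau}=\sqrt{n/\lambda}$, which is below the minimax regret. This is why only one of the two objectives has a gap.

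### 4.2 Subsampling

As in [1], we split the sample at random into $k$ independent Poisson subsamples. Let $Y^{(l)}_{ij}$ be the first observation of $(i,j)$ in subsample $l$, divided by $1-e^{-\lambda/k}$, or $0$ if there is none. Put $D=\lceil\log_2n\rceil$ and $\rho=C_1\sqrt{k\log(n)/\lambda}$, where $C_1$ is a large universal constant.

**Lemma 4.1.** *Let $y\ge1$, and let $T$ be a fixed set of at least $y\rho^2$ entries. With probability at least $1-2n^{-8y}$,*
$$|\bar Y^{(l)}(T)-\bar M(T)|\le\rho\sqrt{y/|T|}.$$

### 4.3 Maximizing the number of correct answers

The procedure $\mathtt{Pool}$ partitions the questions into groups whose members can be treated as interchangeable. Take
$$k=2D+1,\qquad b=\big\lceil(n\rho\log^2n)^{2/3}\big\rceil,\qquad\varepsilon=\rho/\sqrt b.$$
If $b\ge n$, return the empty allocation. Otherwise proceed as follows.

**Algorithm 1 ($\mathtt{Pool}$).**

1. Start with one active set of questions, $[n]$. In rounds $l=1,\dots,D$, trisect each active set $Q$ with $|Q|>b$:
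   - Sort the experts by decreasing $Y^{(2l-1)}(i,Q)$. A *window* is a set of $b$ experts that are consecutive in this order.
   - For $j,j'\in Q$, write $j\to j'$ if $\bar Y^{(2l)}(E,j)-\bar Y^{(2l)}(E,j')>2\varepsilon$ for some window $E$.
   - Let $O$ consist of the $j$ such that $j\to j'$ for at least $|Q|/2$ questions $j'$. Let $I$ consist of the $j\notin O$ such that $j'\to j$ for at least $|Q|/2$ questions $j'$.
   - Replace $Q$ by the active sets $O$ and $I$. Set aside $P=Q\setminus(O\cup I)$ as a *pool*.
2. Call the final active sets *leaves*. The non-empty leaves and pools are the *groups*. Let $G(j)$ be the group of $j$.
3. Let $\hat M_{ij}$ be $\bar Y^{(k)}(i,G(j))$, clipped to $[0,1]$. Compute a maximizer $X^\circ$ of $\hat M(X)$ over $\mathcal X_w$ by a minimum-cost flow.
4. Permute the questions uniformly at random within each group, and return the image of $X^\circ$.

A pool may be large and may contain structure that the comparisons cannot see. The key point (Lemma B.2) is that the $r$-th easiest question of a pool has an advantage of at most $O(\varepsilon+\rho\sqrt{|Q|}/r)$ over the pool average, after a shift of $b$ experts. Each question is used at most $w$ times, so the hidden advantages add up to a harmonic sum.

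### 4.4 Allocating inside a level set

Take $k=2$ and
$$t=\lfloor4\rho^2/h^2\rfloor+1,\qquad m=\Big\lceil\big(n^{2/5}t^{3/5}\big)\wedge\big((n/w)^{2/3}t\big)\Big\rceil,\qquad\theta=1\wedge(w/m).$$
If $t>n$, return the empty allocation. Otherwise $m\ge t$. For $l=0,\dots,D+1$, the *intervals of level $l$* are the sets $\{(z-1)2^lm+1,\dots,z2^lm\}$ with $z\ge1$.

**Algorithm 2 ($\mathtt{Trim}$).**

1. Call a staircase *clean* if $\bar Y^{(1)}\ge p+h/2$ on every $t\times t$ rectangle that it contains. Find a clean staircase $\hat F=\{(i,j):e_i<q_j\}$ that maximizes $\nu_w$.
2. For each interval $J$ of level at least $1$, let $A_J$ be the experts positioned in its left half and $B_J$ the questions positioned in its right half. Note that $A_J\times B_J\subset\hat F$.
3. Trim from $A_J$ the $t$ experts with the smallest $Y^{(2)}(i,B_J)$, and from $B_J$ the $t$ questions with the smallest $Y^{(2)}(A_J,j)$. A set with at most $t$ elements is trimmed entirely. Denote the remaining sets by $A'_J$ and $B'_J$.
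4. Return $\mathtt{Spread}(\tilde F,\theta)$, where $\tilde F=\bigcup_JA'_J\times B'_J$.

The set $\tilde F$ has only $O(nt\sqrt{t/m})$ entries in $L$. For large $m$, this is far below the classification rate $n\tau$. The price is an erosion of the shape of $\hat F$ by $O(m+t\log n)$ ranks.

## 5 Extensions and discussion

### 5.1 Comparison with plug-in procedures

Let $w=1$ and let $\hat M$ be any estimator. One can maximize $\langle\hat M,Z\rangle$ over the fractional matchings with entries at most $1/m$, and then round at random. This resembles the regularized transport of [8]. Every such $Z$ has $\|Z\|_F^2\le n/m$. Smoothing the best matching as in the proof of Lemma 2.1 loses at most $2m$. The regret is therefore at most
$$2m+2\|\hat M-M\|_F\sqrt{n/m}.$$
With the risk $n^{7/6}\lambda^{-5/6}$ of [6, Corollary 2.5], the best $m$ gives $n^{13/18}\lambda^{-5/18}$, up to logarithms. Theorem 3.2 gains a factor $(\lambda n)^{1/18}$. To reach the optimal regret through the plug-in bound, one would have to close the Frobenius gap.

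### 5.2 Origin of the techniques

Hierarchical sorting and trisection come from [1, 4, 5]. Sorting one side by sums and comparing the other side on the resulting blocks comes from [3]. Scanning submatrices is classical [11]. The simulation of observations in the proof of Theorem 3.5 is the usual one [12, 13]. The new ingredients are the harmonic bound for pools, the trade-off between erosion and unqualified entries in $\mathtt{Trim}$, and the construction for the lower bounds.

### 5.3 What remains open

We characterize the regret only for $w\le n^{2/3}\lambda^{-1/3}$. For heavier workloads, plugging in the least-squares estimator of [3] gives the better bound $n\sqrt{w/\lambda}$, up to logarithms. We do not know whether polynomial time suffices there.

Theorem 3.5 concerns polylogarithmic $\tau$. For larger $\tau$, the low-degree barrier for planted submatrix recovery [14] suggests that $\psi^{\rm poly}$ is still optimal, but we do not prove this. We have also not determined the rates for strongly rectangular matrices.

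## A Proofs of the preliminary lemmas

**Proof of Lemma 2.1.** Permuting the rows or columns of either staircase changes nothing, so we may assume that both are sorted. A sorted staircase contains $(x,y)$ if and only if it contains an $x\times y$ rectangle.

Let $X\subset F$ be an allocation of size $\nu_w(F)$. For $x,y\in[n]$, define
$$Z_{xy}=\frac1{m^2}\sum_{u,v=r}^{r+m-1}\mathbf 1\{(x+u,y+v)\in X\}.$$
The row and column sums of $Z$ are at most $w$. An $m\times m$ rectangle holds at most $m^2\wedge mw$ pairs of $X$, so $Z_{xy}\le\theta$. If $Z_{xy}>0$, then $(x+r,y+r)\in F$, and hence $(x,y)\in F'$. Each pair of $X$ whose coordinates are both at least $r+m$ contributes mass $1$ to $Z$. There are at most $2w(r+m)$ other pairs. ∎

**Proof of Lemma 4.1.** Let $\lambda'=1-e^{-\lambda/k}\ge\lambda/(2k)$. The variables $Y^{(l)}_{ij}$ are independent, have mean $M_{ij}$, and satisfy $\mathbb E|Y^{(l)}_{ij}|^d\le d!\,C^d(\lambda')^{1-d}$ for integers $d\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
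$$|Y^{(l)}(T)-M(T)|\lesssim\sqrt{k|T|x/\lambda}+kx/\lambda.$$
Take $x=8y\log n$. Since $y\rho^2\le\rho\sqrt{y|T|}$, the deviation is at most $\rho\sqrt{y|T|}$ when $C_1$ is large enough. ∎

## B Analysis of $\mathtt{Pool}$ (proof of Theorem 3.2)

Since $b\lesssim n^{2/3}\lambda^{-1/3}\log^2n$, it suffices to bound the expected regret by $Cwb$. The regret never exceeds $wn$, so we may assume $b<n$. Then $\rho^2\le n$, which gives $b\ge(n\rho)^{2/3}\ge\rho^2$. For the analysis, we label experts and questions so that $M$ is non-increasing in both indices.

Let $\xi$ be the event on which
$$|Y^{(2l-1)}(i,Q)-M(i,Q)|\le\rho\sqrt{|Q|},\qquad|\bar Y^{(2l)}(E,j)-\bar M(E,j)|\le\varepsilon\tag{2}$$
for every set $Q$ trisected in any round $l$, every expert $i$, every window $E$ of $Q$ and every $j\in Q$, and on which
$$|\hat M_{ij}-\tilde M_{ij}|\le\rho/\sqrt{|G(j)|}\ \text{ for all }(i,j),\qquad\text{where }\tilde M_{ij}=\bar M(i,G(j)).\tag{3}$$
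Each set of entries involved is determined by earlier subsamples. Moreover, (3) is automatic when $|G(j)|<\rho^2$. Lemma 4.1 and a union bound over at most $kn^2$ inequalities give $\mathbb P(\xi^c)\lesssim n^{-5}$. We now work on $\xi$.

**Lemma B.1.** *List the questions that belong to leaves as $j_1<j_2<\cdots$. Each leaf consists of at most $b$ consecutive terms of this list. There are at most $3Dn/b$ groups.*

*Proof.* By (2), $j\to j'$ implies $\bar M(E,j)>\bar M(E,j')$ for some $E$, and so $j<j'$. The elements of $O$ therefore have rank at most $|Q|/2$ in $Q$, and those of $I$ have rank at least $|Q|/2+1$. Thus $O$ precedes $I$, and both have size at most $|Q|/2$.

After $D$ rounds, no active set has more than $b$ elements. Two distinct leaves are separated at their last common ancestor, so one precedes the other. Finally, each round has at most $n/b$ trisections, and each trisection adds two sets. ∎

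**Lemma B.2.** *Let $P$ be the pool obtained from $Q$, and let $j$ be the $r$-th smallest element of $P$. For every expert $x>b$,*
$$M_{xj}\le\tilde M_{x-b,j}+6\varepsilon+\frac{4\rho\sqrt{|Q|}}r.$$

*Proof.* Put $\delta=\rho\sqrt{|Q|}$. Suppose that expert $i$ has position $z$ in the empirical order. Order statistics are $1$-Lipschitz for the supremum norm, so (2) gives $|M(i,Q)-M(z,Q)|\le2\delta$. One of the rows $i$ and $z$ dominates the other entrywise. Hence
$$\sum_{j'\in Q}|M_{ij'}-M_{zj'}|\le2\delta.$$
Let $E$ be the window with positions $x-b+1,\dots,x$. By monotonicity, every non-empty $S\subset Q$ satisfies
$$\bar M(x,S)-\frac{2\delta}{|S|}\le\bar M(E,S)\le\bar M(x-b,S)+\frac{2\delta}{|S|}.\tag{4}$$

Next, let $u,v\in P$. Fewer than $|Q|/2$ questions $j'$ satisfy $u\to j'$, and fewer than $|Q|/2$ satisfy $j'\to v$. Some $j'\in Q$ satisfies neither relation. The empirical average of $u$ on $E$ thus exceeds that of $v$ by at most $4\varepsilon$. By (2),
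$$\bar M(E,u)\le\bar M(E,v)+6\varepsilon.\tag{5}$$

Take for $S$ the $r$ smallest elements of $P$. Then (4) and (5) give
$$M_{xj}\le\bar M(x,S)\le\bar M(E,P)+6\varepsilon+\frac{2\delta}r\le\bar M(x-b,P)+6\varepsilon+\frac{2\delta}r+\frac{2\delta}{|P|}.$$
Since $|P|\ge r$, the lemma follows. ∎

**End of the proof.** Let $X^*$ be an optimal allocation for $M$. Delete its pairs that involve one of the first $b$ experts or one of the questions $j_1,\dots,j_b$. At most $2wb$ pairs are deleted.

Move each remaining pair $(x,j)$ to $(x-b,j)$ if $j$ lies in a pool, and to $(x-b,j_{y-b})$ if $j=j_y$. The maps on experts and on questions are injective, so the result $X'$ is an allocation.

By Lemma B.1, every question in the leaf of $j_{y-b}$ precedes $j_y$. Therefore $\tilde M_{x-b,j_{y-b}}\ge M_{x,j_y}$. For the pools, we apply Lemma B.2 and recall that each question is used at most $w$ times. This gives
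$$\tilde M(X')\ge M(X^*)-2wb-6wn\varepsilon-4w(1+\log n)\sum_Q\rho\sqrt{|Q|},$$
where the sum runs over the trisected sets. These have $|Q|>b$ and are disjoint within each round. The sum is thus at most $\varepsilon\sum_Q|Q|\le Dn\varepsilon$.

By (3), Lemma B.1 and the Cauchy–Schwarz inequality, every $X\in\mathcal X_w$ satisfies
$$|\hat M(X)-\tilde M(X)|\le w\rho\sum_G\sqrt{|G|}\le wn\varepsilon\sqrt{3D}.$$
Hence $\tilde M(X^\circ)\ge\tilde M(X')-2wn\varepsilon\sqrt{3D}$. The expectation of $M(\hat X)$ over the final permutation is exactly $\tilde M(X^\circ)$. Adding the contribution of $\xi^c$, we conclude that
$$\mathbb E[\mathrm{Reg}(\hat X)]\lesssim w\Big(b+\frac{n\rho\log^2n}{\sqrt b}\Big)\lesssim wb.\qquad∎$$

## C Upper bounds for level set allocation

### C.1 Proof of Theorem 3.3

Put $m^*=\psi^*/w$. Since $\tau\le n$, we have $\tau\le m^*\le n$. Also $t\lesssim\tau\log n$ and $m\lesssim m^*\log n$. If $t>n$, the loss is at most $wn\le wt$, which suffices. Assume now that $t\le n$.

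We work on the event where the following two properties hold.

- Every $t\times t$ rectangle satisfies $|\bar Y^{(1)}-\bar M|<h/2$.
- Whenever $|A_J|,|B_J|>t$, the sums $Y^{(2)}(i,B_J)$ and $Y^{(2)}(A_J,j)$ used in Step 3 are within $\rho\sqrt{|B_J|}$ of $M(i,B_J)$ and within $\rho\sqrt{|A_J|}$ of $M(A_J,j)$, respectively.

For the first property, apply Lemma 4.1 with $y=t$ to at most $n^{2t}$ rectangles. For the second, apply it with $y=1$, conditionally on $Y^{(1)}$. The event fails with probability $O(n^{-5})$, which is negligible because $\mathcal A\le2wn$.

On this event $H$ is clean, so $\nu_w(\hat F)\ge\nu_w(H)$. Moreover,
$$\hat F\text{ contains no }t\times t\text{ rectangle on which }M\le p.\tag{6}$$

**Lemma C.1.** *We have $|\tilde F\cap L|\le28\,n\,t^{3/2}m^{-1/2}$.*

*Proof.* Let $J$ have level $l\ge1$, and put $\ell=2^{l-1}m\ge t$. Then $|A_J|,|B_J|\le\ell$. We may assume $|A_J|,|B_J|>t$, since otherwise $A'_J\times B'_J$ is empty.

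Let $i'$ be the best of the $t$ trimmed experts in the true order. By (6), row $i'$ has fewer than $t$ entries at most $p$ in $B_J$. A retained expert $i$ has an empirical sum at least that of $i'$. Since the two rows are comparable entrywise,
$$\sum_{j\in B_J}(M_{i'j}-M_{ij})_+\le2\rho\sqrt\ell.$$
Each $j$ with $M_{i'j}>p$ and $(i,j)\in L$ contributes at least $h$ to this sum. So row $i$ has at most $t+2\rho\sqrt\ell/h\le2\sqrt{t\ell}$ entries of $L$ in $B_J$. The same bound holds for each retained question.

By (6) and monotonicity, every entry of $L$ in $A_J\times B_J$ involves one of the $t$ worst experts of $A_J$ or one of the $t$ hardest questions of $B_J$. Therefore
$$|(A'_J\times B'_J)\cap L|\le4t^{3/2}\sqrt\ell.$$
At most $2n/\ell$ intervals of level $l$ have $B_J\ne\emptyset$. Summing $8nt^{3/2}(2^{l-1}m)^{-1/2}$ over $l\ge1$ gives the result. ∎

**Lemma C.2.** *With $r=m+(D+1)t$, we have $\nu_{w,\theta}(\tilde F)\ge\nu_w(\hat F)-2w(r+m)$.*

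*Proof.* Associate with each expert the largest interval in which it is trimmed, or its interval of level $0$ if it is never trimmed. Let $e'_i\ge e_i$ be the right endpoint of this interval. Define $q'_j\le q_j$ in the same way, using left endpoints. The set $F'=\{(i,j):e'_i<q'_j\}$ is a staircase.

We first show that $F'\subset\tilde F$. Let $(i,j)\in F'$, so that $e_i<q_j$. Let $J$ be the smallest interval containing $e_i$ and $q_j$. If $J$ had level $0$, or if $i$ were trimmed in $J$, we would have $e'_i\ge q_j\ge q'_j$. If $j$ were trimmed in $J$, we would have $q'_j\le e_i\le e'_i$. These cases are impossible, so $(i,j)\in A'_J\times B'_J$.

Next, fix an integer $z$. If $e_i\le z<e'_i$, the interval associated with $i$ contains $z$. There is one such interval per level. That of level $0$ accounts for at most $m$ experts, and each of the others for at most $t$. So at most $r$ experts satisfy $e_i\le z<e'_i$. Likewise, at most $r$ questions satisfy $q'_j\le z<q_j$.

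If $\hat F$ contains an $x\times y$ rectangle, then for some $z$ at least $x$ experts have $e_i\le z$ and at least $y$ questions have $q_j>z$. Hence at least $x-r$ experts have $e'_i\le z$ and at least $y-r$ questions have $q'_j>z$. Lemma 2.1 therefore applies to $\hat F$ and $F'$. ∎

By (1) and the two lemmas, the expected loss given the data is at most
$$2w(r+m)+1+28\,\theta\,n\,t^{3/2}m^{-1/2}.$$
By definition of $m$, either $nt^{3/2}\le m^{5/2}$ or $nt^{3/2}\le wm^{3/2}$. We use $\theta\le w/m$ in the first case and $\theta\le1$ in the second. In both cases, the last term is at most $28wm$. The total is $O(wm+wt\log n)=O(wm^*\log^2n)$. ∎

### C.2 Proof of Proposition 3.4

In our setting, Theorem 3.5 of [1] provides, in polynomial time, a set $\hat R\subset[n]^2$ such that
$$\mathbb E[\Delta]\le Cn\tau\log^{7/2}n,\qquad\text{where }\Delta=|H\setminus\hat R|+|\hat R\cap L|.$$
Take $m=\lceil\sqrt{n\tau}\rceil$ and $\theta=1\wedge(w/m)$, and return $\mathtt{Spread}(\hat R,\theta)$. Deleting the mass placed outside $\hat R$ shows that
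$$\nu_{w,\theta}(\hat R)\ge\nu_{w,\theta}(H)-\theta|H\setminus\hat R|.$$

If $w\ge m$, then $\theta=1$ and $\psi^{\rm poly}=n\tau$, and the loss is at most $\Delta$. If $w<m$, then $\psi^{\rm poly}=w\sqrt{n\tau}$. Lemma 2.1 with $F=F'=H$ and $r=0$, together with (1), bounds the expected loss by $2wm+1+(w/m)\mathbb E[\Delta]$. ∎

## D Proof of the lower bounds (Theorem 3.1)

### D.1 The prior

Both parts use the same construction. Let $p\in[1/4,3/4]$, $h\le1/8$ and $\eta=10^{-5}$. Assume $\tau\ge1/\eta$, and let $m$ be an integer with $\tau\le m\le n$. Set
$$K=\lfloor n/m\rfloor,\qquad s=\lfloor\eta\tau\rfloor,\qquad\alpha=\eta s/m,\qquad\beta=\sqrt\alpha.$$
Then $\eta\tau/2\le s\le\eta m$ and $\beta\le\eta$.

Fix disjoint sets of experts $A_1,\dots,A_K$ and disjoint sets of questions $B_1,\dots,B_K$, all of size $m$. Let $H_0=\bigcup_{a\le a'}A_a\times B_{a'}$. We call the sets $A_a\times B_a$ the *diagonal blocks*.

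Independently for each $a$, draw two independent sets:

- $S_a\subset A_a$ contains each expert independently with probability $\alpha$, and is conditioned on $|S_a|\le s$;
- $T_a\subset B_a$ contains each question independently with probability $\beta$.

The sets $S_a\times T_a$ are the *holes*. Let $M$ equal $p-h$ on the holes, $p+h$ on the rest of $H_0$, and $0$ elsewhere.

Order the experts by increasing $a$, with $S_a$ last in $A_a$. Order the questions by decreasing $a$, with $T_a$ last in $B_a$. Put the remaining experts and questions at the end. In this order $M$ is bi-isotonic, so $M\in\mathbb C_{\rm Biso}$.

Moving a pair of $H_0$ up by $s$ rows sends it into $H$, unless it lies in the first $s$ rows. Hence
$$\nu_w(H)\ge\nu_w(H_0)-ws.\tag{7}$$

For a procedure $\hat X$, define $U=\nu_w(H_0)-|\hat X\cap H_0|\ge0$, and let $V$ be the number of pairs of $\hat X$ in the holes.

### D.2 Large allocations use the diagonal blocks

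**Lemma D.1.** *If $U\le wm/16$, then $\hat X$ has at least $\frac34Km(w\wedge m)$ pairs in the diagonal blocks.*

*Proof.* Let $X=\hat X\cap H_0$. Write $A_{\le l}=A_1\cup\dots\cup A_l$, and define $B_{\le l}$ and $B_{>l}$ similarly.

*Case $w\le m$.* Here $\nu_w(H_0)=Kmw$. The questions of $B_{\le l}$ carry at least $lmw-U$ pairs of $X$, all with experts in $A_{\le l}$. So at most $U$ pairs join $A_{\le l}$ to $B_{>l}$. Summing over $l<K$, at most $(K-1)U$ pairs lie off the diagonal blocks. At least $Kmw-KU$ lie in them.

*Case $w>m$.* Let $g=\lfloor w/m\rfloor\in[K]$. Take all the blocks $A_a\times B_{a'}$ with $0\le a'-a<g$, and a $(w-gm)$-regular subset of each block with $a'-a=g$. This is an allocation, so
$$\nu_w(H_0)\ge(K-g)mw+m^2g(g+1)/2.$$
For $0\le l\le K-g$, let $\Delta_l=\bigcup_{l<a\le a'\le l+g}A_a\times B_{a'}$. This set has $m^2g(g+1)/2$ elements. Every pair of $H_0\setminus\Delta_l$ has its expert in $A_{\le l}$ or its question in $B_{>l+g}$. Thus $|X\setminus\Delta_l|\le(K-g)mw$, which gives $|\Delta_l\setminus X|\le U$.

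The diagonal blocks are covered by $\lceil K/g\rceil\le4Km/w$ of the sets $\Delta_l$. So $X$ misses at most $4KmU/w\le Km^2/4$ of their entries. ∎

### D.3 The holes cannot be avoided

The order of the observations carries no information, so we group them by entry. Let $P_\pm$ be the law of the Poisson sample at an entry of mean $p\pm h$. Let $\ell_{ij}$ be the likelihood ratio $dP_-/dP_+$ at entry $(i,j)$, and let $\chi^2$ be its variance under $P_+$. Since $(p\pm h)(1-p\mp h)\ge7/64$,
$$1+\chi^2=\exp\Big(\frac{4\lambda h^2}{(p+h)(1-p-h)}\Big)\le e^{37/\tau},\qquad\text{and likewise}\quad\mathbb E_+[1/\ell_{ij}]\le e^{37/\tau}.\tag{8}$$
In particular, $s\chi^2\le(1+\chi^2)^s-1\le38\eta$.

**Lemma D.2.** *Let $\kappa\in(0,1]$ satisfy $m\,P_+(\ell_{ij}<\kappa)\le1/100$. If $\mathbb P(U\le wm/16)\ge1/2$ under the prior, then*
$$\mathbb E[V]\ge c\,\kappa\,n\,(w\wedge m)\,(\tau/m)^{3/2}.$$

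*Proof.* Fix a diagonal block $A\times B$ with hole $S\times T$. The data outside this block and the randomness of the procedure are independent of the block and of its hole. Let $\Pi$ be the law of $S$. Let $\mathbb P_S$ denote probability given $S$, with $T$ integrated out.

With $\ell_{Sj}=\prod_{i\in S}\ell_{ij}$, the data in the block have density
$$f_S=\prod_{j\in B}(1-\beta+\beta\ell_{Sj})$$
with respect to the product of the laws $P_+$. Given $S$ and the data, the probability that $j\in T$ is
$$\omega_j(S)=\frac{\beta\ell_{Sj}}{1-\beta+\beta\ell_{Sj}}\ge\beta\,(1\wedge\ell_{Sj}).$$

*Step 1: adding one expert to the hole.* Let $|S|<s$ and $i\notin S$. Then $\Pi(S\cup\{i\})\ge\alpha\Pi(S)$, and
$$\Lambda_i:=\frac{f_{S\cup\{i\}}}{f_S}=\prod_{j\in B}\big(1+\omega_j(S)(\ell_{ij}-1)\big).$$
Changing the measure from $\mathbb P_{S\cup\{i\}}$ to $\mathbb P_S$ and summing over $S$ gives, for each $(i,j)\in A\times B$,
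$$\mathbb P\big((i,j)\in\hat X\cap(S\times T)\big)\ge\alpha\beta\;\mathbb E\Big[\mathbf 1\{(i,j)\in\hat X,\ |S|<s,\ i\notin S\}\,\Lambda_i\,(1\wedge\ell_{Sj}\ell_{ij})\Big].\tag{9}$$

Call expert $i$ *typical* if $|S|<s$, $i\notin S$, $\Lambda_i\ge1/2$ and $\min_{j\in B}\ell_{ij}\ge\kappa$. Call question $j$ *typical* if $\ell_{Sj}\ge1/2$. Let $W$ count the pairs of $\hat X$ in the diagonal blocks whose expert and question are both typical. Summing (9) over entries and blocks yields
$$\mathbb E[V]\ge\tfrac14\,\alpha\beta\kappa\,\mathbb E[W].\tag{10}$$

*Step 2: most experts and questions are typical.* Given $S$ and $j\notin T$, the variable $\ell_{Sj}$ has mean $1$ and variance at most $38\eta$. By Chebyshev's inequality, a question is atypical with probability at most $\beta+152\eta\le153\eta$.

For an expert, first note that $\mathbb P(|S|=s)\le\mathbb P(\mathrm{Bin}(m,\alpha)\ge s)\le\eta$ and $\mathbb P(i\in S)\le s/m\le\eta$. Now fix $S$ with $i\notin S$. Under $\mathbb P_S$, the columns are independent, and row $i$ follows $P_+$ independently of the other rows. Moreover,
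$$\mathbb E_S[\omega_j(S)^2]=\mathbb E_+\Big[\frac{\beta^2\ell_{Sj}^2}{1-\beta+\beta\ell_{Sj}}\Big]\le\frac{\beta^2(1+38\eta)}{1-\beta}\le2\beta^2.$$
Hence $\Lambda_i$ has mean $1$, and
$$\mathbb E_S[\Lambda_i^2]\le(1+2\beta^2\chi^2)^m\le e^{2\eta s\chi^2}\le e^{76\eta^2}.$$
Chebyshev's inequality gives $\mathbb P_S(\Lambda_i<1/2)\le\eta$. With the assumption on $\kappa$, an expert is atypical with probability at most $3\eta+1/100$.

*Step 3: conclusion.* Each expert and each question belongs to at most $w\wedge m$ diagonal pairs of $\hat X$. By Lemma D.1 and $Km\ge n/2$,
$$\mathbb E[W]\ge\Big(\frac38-156\eta-\frac1{100}\Big)Km(w\wedge m)\ge\frac{n(w\wedge m)}6.$$
Since $\alpha\beta\ge(\eta^2\tau/2m)^{3/2}$, the lemma follows from (10). ∎

### D.4 Conclusion

**Proof of (ii).** Let $m^*=\psi^*/w\in[\tau,n]$ and $m=\lceil m^*\rceil$.

If entry $(i,j)$ is observed $N_{ij}$ times, then $\ell_{ij}\ge\big(\frac{p-h}{p+h}\big)^{N_{ij}}\ge e^{-16hN_{ij}}$. Let $d$ be the smallest integer with $d!\ge100n$, so that $d\lesssim\log n/\log\log n$. Since $\mathbb P(N_{ij}\ge d)\le1/d!$, we can take $\kappa=e^{-16hd}$ in Lemma D.2.

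Under the prior, $L$ is the complement of $H$. Therefore $\mathcal A(\hat X)\ge V$ and, by (7),
$$\mathcal A(\hat X)\ge\nu_w(H)-|\hat X\cap H|\ge U-\eta wm.$$
If $\mathbb P(U>wm/16)>1/2$, the Bayes risk is at least $wm/64$. Otherwise Lemma D.2 applies. The definition of $m^*$ gives $n(\tau/m^*)^{3/2}\ge w\vee m^*$. As $m\le2m^*$, we obtain
$$\mathbb E[V]\ge c\kappa(w\wedge m)(w\vee m)\ge c\kappa\psi^*.\qquad∎$$

**Proof of (i).** Write $b_0=n^{2/3}\lambda^{-1/3}$. Take $p=1/2$ and $h=\Gamma(\lambda n)^{-1/3}$, where the constant $\Gamma\ge1$ is chosen below. Then $\tau=b_0/\Gamma^2$ and $hn=\Gamma b_0$. If $\lambda n$ exceeds a constant depending on $\Gamma$, then $h\le1/8$ and $1/\eta\le\tau\le n$. Let $m=\lceil\tau\rceil$.

By (8), $\mathbb E_+[(\ell_{ij}-1)^2/\ell_{ij}]\le38/\tau$. Markov's inequality gives $mP_+(\ell_{ij}<\kappa)\le76\kappa/(1-\kappa)^2$. So we can take $\kappa=10^{-4}$ in Lemma D.2.

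We have $M(\hat X)=(\frac12+h)|\hat X\cap H_0|-2hV$. By (7),
$$\mathrm{Reg}(\hat X)\ge(\tfrac12+h)(U-\eta wm)+2hV.$$
The regret is non-negative. So if $\mathbb P(U>wm/16)>1/2$, the Bayes risk is at least $wm/128$. Otherwise, Lemma D.2 gives
$$\mathbb E[\mathrm{Reg}(\hat X)]\ge c_1hn(w\wedge m)-wm,$$
where $c_1$ does not depend on $\Gamma$. Since $w\le b_0$ and $m\le2b_0$, we have $hn\ge\Gamma(w\vee m)/2$. For $\Gamma=1\vee(4/c_1)$, the right-hand side is at least $wm$. In both cases, the Bayes risk is at least $wb_0/(128\Gamma^2)$. ∎

## E Proof of the computational lower bound (Theorem 3.5)

We may assume $\epsilon<1$. Suppose that a polynomial-time procedure violates the bound, over the two-valued matrices, for infinitely many $n$. We build a test for a planted clique of size $z=\lceil(2n)^{1/2-\epsilon/4}\rceil$ in a graph with $2n$ vertices.

View the first $n$ vertices as experts and the others as questions. Under the alternative, the clique meets these halves in sets $S$ and $T$. With probability $1-o(1)$, both have size at least $z/3$.

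**Simulating the observations.** For each pair $(i,j)$, draw $N_{ij}\sim\mathrm{Poi}(1)$. Accept the null hypothesis if some $N_{ij}$ exceeds $\lceil\log n\rceil$, which has probability $o(1)$.

Let $\mu_\pm^d$ be the law of $d$ independent Bernoulli variables of mean $1/2\pm h$. For $d\le\lceil\log n\rceil$, we have $\mu_+^d\le e^{5hd}\mu_-^d\le2\mu_-^d$. So $2\mu_-^d-\mu_+^d$ is a probability measure, supported on polynomially many points. With $d=N_{ij}$, draw the observations of $(i,j)$ from $\mu_+^d$ if $ij$ is an edge, and from $2\mu_-^d-\mu_+^d$ otherwise.

Outside $S\times T$, edges are present independently with probability $1/2$, and the resulting mixture is $\mu_-^d$. Up to total variation $o(1)$, the data therefore follow our model with
$$M=\tfrac12-h+2h\,\mathbf 1_{S\times T}\in\mathbb C_{\rm Biso}.$$

**The test.** Run the procedure, and accept the null hypothesis if $\hat X$ is empty. Otherwise, draw $2v$ pairs independently and uniformly from $\hat X$, where $v=\lceil3\log_2n\rceil$. Reject if the endpoints of some $v$ of them span a complete bipartite graph $K_{v,v}$ between the two halves. There are at most $4^v=O(n^6)$ subsets to check.

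Under the null hypothesis, such a subgraph exists with probability at most $n^{2v}2^{-v^2}=o(1)$.

Under the alternative, $H=S\times T$. When $|S|,|T|\ge z/3$,
$$\nu:=\nu_w(H)\ge z(w\wedge z)/9\ge n^{-\epsilon/2}\big((w\sqrt n)\wedge n\big)/9.$$
By Markov's inequality, $\mathcal A(\hat X)\le\nu/10$ with probability $1-o(1)$ along the subsequence. On this event, $|\hat X|\ge0.9\nu$ and each draw lies in $H$ with probability at least $8/9$.

Two given draws both lie in $H$ and share an endpoint with probability at most $2(w\wedge z)/|\hat X|\le20/z$. Since $v\to\infty$ and $v^2/z\to0$, with probability $1-o(1)$ at least $v$ draws lie in $H$ and have distinct endpoints. These draws span a $K_{v,v}$, so the test rejects.

Both error probabilities tend to zero along the subsequence, which contradicts the planted clique conjecture. ∎
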